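\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\ud{{\rm\,d}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Sph{\mathbb{S}}
\def\OO{\mathcal{O}}
\def\VV{\mathcal{V}}
\def\HH{\mathcal{H}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A sharp topological lower bound on the condition of the Helmholtz--Hodge decomposition from two smooth components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molina and Slevinsky compute the Helmholtz--Hodge decomposition on the sphere by least squares from two scalar components, and a logarithm appears in their condition estimate. We ask whether a better choice of components removes it. Let $\Lambda_n$ be the norm of the spheroidal projection on fields of frequency at most $n$, measured in the two components. For every smooth choice of components on a closed oriented surface, we find the limit of $\Lambda_n/\log n$. It is at least $2/\pi$ unless the surface is a torus, and the choice of Molina and Slevinsky attains this value. If the components degenerate only at simple zeros, the small singular values of the least-squares problem, multiplied by $\log n$, converge to the frequencies of a star graph. For such components and fields without harmonic part, the best constant is $0$ in genus one, $1/\pi$ in genus two, and $2/\pi$ otherwise. On $\Sph^d$ with $d\ne2$, suitable $d$ polynomial components keep the projection bounded.
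\end{abstract}

\section{The Helmholtz--Hodge decomposition from two components}

A smooth tangent field $\bs{V}$ on the unit sphere may be stored as three smooth scalar fields or as two,
\begin{align}
\bs{V} &\mapsto (V^x,V^y,V^z),\label{eq:three}\\
\bs{V} &\mapsto (\sin\theta\,V^\theta,\ \sin\theta\,V^\varphi).\label{eq:two}
\end{align}
The first map is an isometry with a redundant component. The second has no redundancy, but it degenerates at the poles. Either may serve as input to the following decomposition. Throughout, $\Sigma$ is a closed, connected, oriented, smooth Riemannian surface of genus $\gamma$, and $J$ is rotation through a right angle. The space $\HH$ of harmonic fields, those with neither divergence nor curl, has dimension $2\gamma$.

\begin{theorem}[The Helmholtz--Hodge decomposition~\cite{Warner}]
A smooth tangent field on $\Sigma$ is uniquely the $L^2$-orthogonal sum of spheroidal, toroidal, and harmonic parts,
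\begin{equation}\label{eq:HHD}
\bs{V} = \nabla f + J\nabla g + \bs{H},
\end{equation}
where $f$ and $g$ are smooth with mean zero and $\bs{H}\in\HH$.
\end{theorem}

Molina and Slevinsky~\cite{MS} compute the Helmholtz--Hodge decomposition (HHD) on $\Sph^2$ by expanding the two fields in Eq.~\eqref{eq:two} in spherical harmonics and solving banded least-squares problems. At truncation degree $n$, they bound the inverse of the worst block by $\OO(\log n)$, and they conjecture from numerical evidence that its norm is close to $\frac2\pi\log(n+\frac52)$. This raises three questions. Firstly, the logarithm might be a defect of spherical coordinates that a different pair of components would cure. Secondly, it might be a matter of scaling that a separate preconditioning of the two potentials would cure. Finally, if it cannot be cured, one would like to know its least possible coefficient, and on which surfaces it occurs.

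This paper answers the three questions for all smooth pairs of components. We study the norm $\Lambda_n$ of the spheroidal projection in the least-squares norm, which bounds the condition number from below under any separate preconditioning. Theorem~\ref{thm:main} gives the exact limit of $\Lambda_n/\log n$. The limit is at least $2/\pi$ whenever $\gamma\ne1$, and Eq.~\eqref{eq:two} is optimal on the sphere. For components with only simple zeros, Theorem~\ref{thm:star} gives the asymptotics of the $k$th smallest singular value for every fixed $k$. If the harmonic part is omitted, these asymptotics depend on the meromorphic functions with poles at the zeros, and genus two becomes exceptional. Theorem~\ref{thm:spheres} shows that no other sphere has this obstruction.

The closest earlier work is~\cite{MS}, which treats one pair of components on one surface through an explicit Cholesky factor. The difficulty with vector components at the poles is classical~\cite{Swarztrauber}. The absence of global frames is well known, and it motivates the redundant frames of~\cite{BG}. In harmonic analysis, $\abs{x}^2$ is known to be the endpoint of the power weights for which planar singular integrals are bounded on $L^2$~\cite{Stein,Dragicevic}. Logarithmic effects of discretization are also familiar from the approximation of Hardy constants~\cite{DellaPietra,Dima}. Our proof borrows a principle from the analysis of manifolds with long necks~\cite{CLM,HMM,Grieser}: the small eigenvalues come from a problem on a graph, with a vertex condition given by the solutions at zero energy. Here the necks are created by the truncation, and their stiffness is a harmonic mean, as in the homogenization of layered media. We have not found the optimization over components, or the limits below for general components, in the literature.

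\section{Frames and their singular points}\label{sec:frames}

By a \emph{frame} we mean a pair of smooth tangent fields $\bs{X}_1,\bs{X}_2$, not both identically zero, regarded as the map
\begin{equation}
F\bs{V} = (\bs{X}_1\cdot\bs{V},\ \bs{X}_2\cdot\bs{V}).
\end{equation}
Eq.~\eqref{eq:two} is the frame $\bs{X}_1=\sin\theta\,\bs{e_\theta}$, $\bs{X}_2=J\bs{X}_1$. Smoothness is automatic for banded methods on the sphere. Indeed, $\bs{X}_i=\sum_{k=1}^3(\bs{X}_i\cdot\nabla x_k)\nabla x_k$, so a pointwise linear map that takes band-limited fields to band-limited scalars has polynomial $\bs{X}_i$.

A point $p$ is \emph{singular} if $F(p):T_p\Sigma\to\R^2$ is not invertible. By the Poincar\'e--Hopf theorem, every frame has a singular point when $\gamma\neq1$. If $F(p)=0$, let $F_p'(e):T_p\Sigma\to\R^2$ be the derivative of $F$ in the unit direction $e$, and put
\begin{equation}
G_p(e) = F_p'(e)^\top F_p'(e),\qquad a_p=\tfrac12\tr\av{G_p},
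\end{equation}
where $\av{\cdot}$ is the average over the unit circle. A singular point is \emph{simple} if $F(p)=0$ and $F_p'(e)$ is invertible for every $e$. Simple points are isolated in the closed set of singular points. Hence a frame with only simple singular points has finitely many. At a simple point, define
\begin{equation}
K_p=\av{G_p^{-1}}^{-1},\qquad \lambda(p)=\sqrt{a_p\norm{K_p^{-1}}_2}.
\end{equation}
At every other singular point, put $\lambda(p)=+\infty$.

If $\mu_1(e),\mu_2(e)$ are the eigenvalues of $G_p(e)$ at a simple point, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:geone}
\lambda(p)^2\ge\av{\frac{\mu_1+\mu_2}{2}}\av{\frac{\mu_1^{-1}+\mu_2^{-1}}{2}}\ge1.
\end{equation}
We have $\lambda(p)=1$ exactly when $G_p(e)=cI$ with $c>0$ independent of $e$. We then call $p$ \emph{isotropic}.

For example, let $\bs{X}_1=\bs{X}$ and $\bs{X}_2=J\bs{X}$, so that $\abs{F\bs{V}}=\abs{\bs{X}}\abs{\bs{V}}$. At a zero of $\bs{X}$ with invertible Jacobian $A$, we have $G_p(e)=\abs{Ae}^2I$. The harmonic mean of $\abs{Ae}^2$ is $\abs{\det A}$, so
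\begin{equation}
K_p=\abs{\det A}I,\qquad \lambda(p)^2=\frac{\norm{A}_F^2}{2\abs{\det A}}.
\end{equation}
For Eq.~\eqref{eq:two}, $G_p=I$ at both poles.

We shall use a standard converse of the Poincar\'e--Hopf theorem: germs of isolated zeros at prescribed points, with indices summing to $2-2\gamma$, extend to a smooth field with no other zeros. Take the germs $z$ or $\bar z$ in isothermal coordinates. This gives, for any $\abs{2-2\gamma}$ prescribed points, a frame that is singular exactly at those points and has $G_p=I$ at each.

\section{The least-squares problem for the HHD}

Let $\VV_n$ consist of the fields~\eqref{eq:HHD} for which $f$ and $g$ are combinations of Laplace--Beltrami eigenfunctions with eigenvalues in $(0,n^2]$. Equivalently, $\VV_n$ is spanned by the eigenfields of the Hodge Laplacian with eigenvalues at most $n^2$. On $\Sph^2$, the potentials have degree at most $n-1$. Norms of fields without a subscript are $L^2$ norms.

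To compute the HHD from two components is to solve a least-squares problem for the operator
\begin{equation}
M_n(f,g,\bs{H}) = F(\nabla f+J\nabla g+\bs{H})\in L^2(\Sigma;\R^2).
\end{equation}
For the frame~\eqref{eq:two}, $M_n$ in the basis of spherical harmonics is the direct sum, over all orders, of the systems in~\cite{MS}. Three quantities enter the analysis,
\begin{equation}
Q(\bs{V})=\norm{F\bs{V}},\quad P(\bs{V})=\norm{F\nabla f},\quad N(\bs{V})=\left(\norm{f}^2+\norm{g}^2+\norm{\bs{H}}^2\right)^{1/2}.
\end{equation}
The singular values $\sigma_1(M_n)\le\sigma_2(M_n)\le\cdots$ are the min--max values of $Q/N$ on $\VV_n$. We define $\Lambda_n\in[0,+\infty]$ as the least constant such that
\begin{equation}
P(\bs{V})\le\Lambda_n Q(\bs{V})\quad\hbox{for all }\bs{V}\in\VV_n.
\end{equation}
Thus $\Lambda_n$ is the largest factor by which an error in the data is amplified in the components of the computed spheroidal part. It is unchanged if $F$ is multiplied by a nonzero constant.

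No separate scaling of the potentials can hide this quantity. Let $T$ be any invertible block-diagonal matrix, with one block for $f$ and one for $(g,\bs{H})$. For a coefficient vector $c=(c_1,c_2)$,
\[
\norm{M_nT(c_1,0)}\le\norm{M_nT}_2\abs{c}\le\kappa_2(M_nT)\norm{M_nTc},
\]
and therefore
\begin{equation}\label{eq:precond}
\kappa_2(M_nT)\ge\Lambda_n.
\end{equation}

Sometimes the harmonic part is known to vanish. We call the restriction to $\bs{H}=0$ the \emph{reduced} problem, and we write $\VV_n^0$, $M_n^0$, and $\Lambda_n^0$ for the corresponding objects.

\section{On the condition of the HHD in a frame}

The results of this section are proved in the appendices.

\begin{theorem}\label{thm:main}
For every frame on $\Sigma$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\Lambda_n}{\log n}=\frac2\pi\sup_{p\ {\rm singular}}\lambda(p),
\end{equation}
where the supremum of the empty set is zero. If $\gamma\ne1$, the limit is at least $2/\pi$, with equality exactly when every singular point is simple and isotropic. Such frames exist on every surface with $\gamma\neq1$, and Eq.~\eqref{eq:two} is one on $\Sph^2$.
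\end{theorem}

By Eq.~\eqref{eq:precond}, every frame on the sphere thus has condition number at least $(\frac2\pi-o(1))\log n$, however the potentials are separately preconditioned. In the three components of Eq.~\eqref{eq:three}, the same projection has norm one.

Now suppose that the singular points $p_1,\dots,p_\nu$, $\nu\ge1$, are all simple, and write $K_j=K_{p_j}$ and $a_j=a_{p_j}$. Let $E=\bigoplus_jT_{p_j}\Sigma$. For a subspace $W\subseteq E$, let
\begin{equation}
\mathcal{S}_W=\{\phi\in H^1((0,1);E):\ \phi(0)\in W,\ \phi(1)=0\}.
\end{equation}
This describes a star graph with one edge for each singular point, whose edges are coupled through $W$ at $s=0$. On $\mathcal{S}_W$, define
\begin{equation}
q(\phi)=\sum_j\int_0^1\phi_j'\cdot K_j\phi_j',\quad b(\phi)=\sum_j\int_0^1\abs{\phi_j}^2,\quad b_*(\phi)=\sum_ja_j\int_0^1\abs{\phi_j}^2.
\end{equation}
Let $0<\omega_1\le\omega_2\le\cdots$ be the square roots of the eigenvalues of $q$ relative to $b$.

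\begin{theorem}\label{thm:star}
Let the frame have $\nu\ge1$ singular points, all simple, and let $W=E$. Then for every fixed $k$,
\begin{equation}\label{eq:star}
\lim_{n\to\infty}\sigma_k(M_n)\log n=\omega_k,\qquad\lim_{n\to\infty}\frac{\Lambda_n}{\log n}=\sup_{0\ne\phi\in\mathcal{S}_W}\sqrt{\frac{b_*(\phi)}{q(\phi)}}.
\end{equation}
The same limits hold for $M_n^0$ and $\Lambda_n^0$ with
\begin{equation}
W=W_0:=\Big\{\xi\in E:\ \sum_j\xi_j\cdot\bs{H}(p_j)=0\hbox{ for all }\bs{H}\in\HH\Big\}.
\end{equation}
\end{theorem}

For $W=E$, diagonalizing each $K_j$ leaves the scalar problems $-\mu\phi''=\omega^2\phi$ with $\phi'(0)=\phi(1)=0$. The $\omega_k$ are then the numbers
\begin{equation}\label{eq:freq}
(i-\tfrac12)\pi\sqrt{\mu},\qquad i=1,2,\dots,
\end{equation}
where $\mu$ runs over the $2\nu$ eigenvalues of $K_1,\dots,K_\nu$.

In the reduced problem, the conformal structure of $\Sigma$ enters. Identify $\HH$ with the holomorphic differentials, and let $h^0$ be the complex dimension of the space of meromorphic functions with at most simple poles at the $p_j$ and no other poles. The Riemann--Roch theorem gives $\dim_\R W_0=2(h^0-1)$. If every $K_j=I$, the frequencies are therefore $(i-\frac12)\pi$ with multiplicity $2(h^0-1)$, and $i\pi$ with multiplicity $2(\nu-h^0+1)$.

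\begin{corollary}\label{cor:genus}
Among the frames on $\Sigma$ all of whose singular points are simple,
\begin{equation}
\min_F\lim_{n\to\infty}\frac{\Lambda_n^0}{\log n}=\begin{cases}0,&\gamma=1,\\ 1/\pi,&\gamma=2,\\ 2/\pi,&\gamma=0\hbox{ or }\gamma\ge3.\end{cases}
\end{equation}
\end{corollary}

No even-dimensional sphere has a nowhere vanishing field, so one might expect a similar obstruction on all of them. It occurs only on $\Sph^2$.

\begin{theorem}\label{thm:spheres}
Let $d\ge1$ and $d\ne2$, and let $\mathcal{P}$ be the orthogonal projection onto gradients on $\Sph^d$. There are polynomial tangent fields $\bs{X}_1,\dots,\bs{X}_d$, independent outside a finite set, such that $F\bs{V}=(\bs{X}_i\cdot\bs{V})_{i=1}^d$ satisfies $\norm{F\mathcal{P}\bs{V}}\le C\norm{F\bs{V}}$ for all smooth $\bs{V}$.
\end{theorem}

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:star}}

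Put $\tau=\log n$, with $n\ge3$. Fix a nonempty finite set $\{p_1,\dots,p_\nu\}$ of points at which $F$ vanishes, and let $w$ be the distance to this set. These points need not be simple, nor exhaust the singular set, unless we say so. Constants $C,c>0$ do not depend on $n$ or $\bs{V}$.

Near $p_j$, take an oriented isothermal coordinate $z=x+iy=re^{i\alpha}$ centred at $p_j$, with metric $\rho^2\abs{{\rm d}z}^2$ and $\rho(0)=1$. Choose $r_0$ so that the discs $r\le2r_0$ lie in their charts and are disjoint. We identify $\R^2$ with $\C$. If $V_1,V_2$ are the components of $\bs{V}$ in the basis $\rho^{-1}\partial_x,\rho^{-1}\partial_y$, put $\hat V=\rho(V_1+iV_2)$. Then $\bs{V}\cdot\bs{U}\ud A=\hat V\cdot\hat U\ud x\ud y$, and a harmonic field has antiholomorphic $\hat H$. With $u=f+ig$, Eq.~\eqref{eq:HHD} gives
\begin{equation}\label{eq:complex}
\hat V=2u_{\bar z}+\hat H,\qquad\widehat{\nabla f}=u_{\bar z}+\overline{u_z}.
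\end{equation}
If $\hat F$ is the matrix of $F$ in the same basis, then
\begin{equation}\label{eq:Fhat}
\abs{F\bs{V}}^2\ud A=|\hat F\hat V|^2\ud x\ud y,\qquad\hat F(z)=rF_j'(\alpha)+\OO(r^2),
\end{equation}
where $F_j'(\alpha)=F'_{p_j}(e^{i\alpha})$. We define $G_j(\alpha)$ likewise.

Write $r=r_0e^{-t}$, so that ${\rm d}x\ud y=r^2\ud t\ud\alpha$. The central object is the integral of the field over a small disc,
\begin{equation}
\Phi_j(t)=\frac1{2\pi}\int_{r<r_0e^{-t}}\hat V\ud x\ud y,\qquad\Phi_j'(t)=-\av{r^2\hat V},\qquad t\ge0.
\end{equation}
Errors will be measured by $S(\bs{V})=\norm{w\bs{V}}+\norm{\bs{V}}_{L^1}$.

\begin{lemma}\label{lem:flux}
For every smooth field $\bs{V}$,
\begin{align}
N(\bs{V})&=\Big(2\pi\sum_j\int_0^\infty\abs{\Phi_j}^2\ud t\Big)^{1/2}+\OO(S(\bs{V})),\\
P(\bs{V})&=\Big(2\pi\sum_ja_j\int_0^\infty\abs{\Phi_j}^2\ud t\Big)^{1/2}+\OO(S(\bs{V})).
\end{align}
\end{lemma}
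\begin{proof}
Write $S=S(\bs{V})$. Clearly $\abs{\Phi_j}\le CS$. Since $\bs{H}$ is the projection of $\bs{V}$ onto a finite-dimensional space of smooth fields, $\norm{\bs{H}}_\infty\le CS$.

Given a smooth $\psi$, let $-\Delta\beta$ be $\psi$ minus its mean. Elliptic regularity gives $\norm{\nabla\beta}_\infty\le C\norm{\psi}_\infty$. By orthogonality, $\int f\psi=\int\bs{V}\cdot\nabla\beta$ and $\int g\psi=\int\bs{V}\cdot J\nabla\beta$. Hence $\norm{u}_{L^1}\le CS$.

Let $\Omega$ be the complement of the discs $r<r_0$. Near $\Omega$, the weight $w$ is bounded below. The interior estimate for $\partial_{\bar z}$ bounds $u$ in $H^1$ by $u_{\bar z}$ in $L^2$ and $u$ in $L^1$ on a larger set. It yields
\begin{equation}\label{eq:core}
\norm{u}_{H^1(\Omega)}\le CS.
\end{equation}
Thus $\bs{H}$ and the region $\Omega$ contribute $\OO(S)$ to $N$ and $P$.

Consider one disc, and drop the index $j$. Let $h$ be antiholomorphic on $r\le2r_0$, with $2h_{\bar z}=\hat H$ and $h(0)=0$, so that $\abs{h}\le CS$. Put $v=z(u+h)$. We have $2\bar z\partial_{\bar z}=-\partial_t+i\partial_\alpha$, so Eq.~\eqref{eq:complex} and Green's theorem give
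\begin{equation}
v_t-iv_\alpha=-r^2\hat V,\qquad\av{v}=\frac1{2\pi i}\oint(u+h)\ud z=\Phi(t).
\end{equation}
Let $\norm{\cdot}_*$ be the norm of $L^2({\rm d}t\ud\alpha)$. On the disc $r\le 2r_0$, we have $\|r^2\hat V\|_*\le C\norm{w\bs{V}}$. Let $\chi(t)$ be a cutoff equal to one for $r\le r_0$ and zero near $r=2r_0$. The function $\zeta=\chi v$ and its derivatives decay exponentially as $t\to\infty$, so integration by parts gives
\[
\norm{\zeta_t}_*^2+\norm{\zeta_\alpha}_*^2=\norm{\zeta_t-i\zeta_\alpha}_*^2=\|\chi'v-\chi r^2\hat V\|_*^2\le CS^2.
\]
The term $\chi'v$ is controlled by Eq.~\eqref{eq:core}. From now on, restrict $\norm{\cdot}_*$ to $t>0$. With the Poincar\'e inequality in $\alpha$, we obtain
\begin{equation}\label{eq:rem}
\norm{v_t}_*+\norm{v_\alpha}_*+\norm{v-\Phi}_*\le CS.
\end{equation}

The $L^2$ norm of $u$ on the disc $r<r_0$ is $\norm{\rho zu}_*$, and
\[
\rho zu-\Phi=\rho(v-\Phi)+(\rho-1)\Phi-\rho zh.
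\]
Each term on the right is $\OO(S)$ in $\norm{\cdot}_*$, because $\rho-1=\OO(r)$ and $\norm{r}_*<\infty$. This proves the first formula.

For the second, note that $z^2u_z=-v-\frac12(v_t+iv_\alpha)$ and $2r^2u_{\bar z}=r^2(\hat V-\hat H)$. By Eqs.~\eqref{eq:complex} and~\eqref{eq:rem},
\[
\|r^2\widehat{\nabla f}+e^{2i\alpha}\overline{\Phi}\|_*\le CS.
\]
By Eq.~\eqref{eq:Fhat}, the $L^2$ norm of $F\nabla f$ on the disc is therefore
\[
\|(\hat F/r)\,r^2\widehat{\nabla f}\|_*=\|F'(\alpha)(e^{2i\alpha}\overline{\Phi})\|_*+\OO(S).
\]
Finally, $F'(\alpha)$ is linear in $(\cos\alpha,\sin\alpha)$. Hence
\[
\abs{F'(\alpha)\xi}^2=\tfrac12\tr G(\alpha)\abs{\xi}^2+{\rm Re}\,(\pi_2(\alpha)\xi^2),
\]
where $\pi_2$ is a trigonometric polynomial of degree at most two. For $\xi=e^{2i\alpha}\overline\Phi$, the last term has mean zero in $\alpha$, and the first has mean $a\abs{\Phi}^2$.
\end{proof}

\begin{lemma}\label{lem:band}
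Suppose that $p_1,\dots,p_\nu$ are all the singular points and are simple. For $\bs{V}\in\VV_n$,
\begin{equation}
S(\bs{V})\le C\sqrt\tau\,Q(\bs{V}),\qquad\abs{\Phi_j(t)}\le Ce^{\tau-t}Q(\bs{V}).
\end{equation}
If $\bs{V}\in\VV_n^0$, the distance from $\Phi(0)=(\Phi_j(0))_j$ to $W_0$ is at most $CQ(\bs{V})$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:Fhat} and simplicity, $\norm{w\bs{V}}\le CQ$. Agmon's inequality and elliptic regularity give
\[
\norm{\bs{V}}_\infty^2\le C\norm{\bs{V}}\norm{\bs{V}}_{H^2}\le Cn^2\norm{\bs{V}}^2.
\]
For a small constant $c$, the set $\{w<c/n\}$ thus carries at most half of $\norm{\bs{V}}^2$. Consequently,
\[
\norm{\bs{V}}\le Cn\norm{w\bs{V}}\le CnQ.
\]
The Cauchy--Schwarz inequality now gives $\abs{\Phi_j(t)}\le Ce^{-t}\norm{\bs{V}}\le Ce^{\tau-t}Q$, and also
\[
\norm{\bs{V}}_{L^1}\le Cn^{-1}\norm{\bs{V}}+\Big(\int_{w>1/n}w^{-2}\ud A\Big)^{1/2}\norm{w\bs{V}}\le C\sqrt\tau\,Q.
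\]
For a fixed $\bs{U}\in\HH$, we have $\hat U(z)=\bs{U}(p_j)+\OO(r)$ in the $j$th disc, whence
\begin{equation}\label{eq:pair}
\int_\Sigma\bs{V}\cdot\bs{U}\ud A=2\pi\sum_j\Phi_j(0)\cdot\bs{U}(p_j)+\OO(\norm{w\bs{V}}_{L^1}).
\end{equation}
The error is $\OO(Q)$, and the left side vanishes if $\bs{V}\in\VV_n^0$. Letting $\bs{U}$ run over a basis of $\HH$ proves the last claim.
\end{proof}

Let $\Pi_n$ be the orthogonal projection onto $\VV_n$. The spectral theorem gives $\norm{\bs{V}-\Pi_n\bs{V}}\le C_kn^{-k}\norm{\bs{V}}_{H^k}$. Hence, for fields depending on $n$ and a fixed $\eta>0$,
\begin{equation}\label{eq:trunc}
\norm{\bs{V}}_{H^k}\le C_kn^{(1-\eta)(k+1)}\hbox{ for all }k\quad\Longrightarrow\quad\norm{\bs{V}-\Pi_n\bs{V}}=\OO(n^{-1}).
\end{equation}
The seminorms $Q$, $P$, and $N$ are bounded by $C\norm{\cdot}$, so they too change by $\OO(n^{-1})$ under this truncation.

Call a smooth $\phi:[0,1]\to E$ \emph{admissible} if it is constant near $0$ and vanishes near $1$. The admissible functions in $\mathcal{S}_W$ are dense in $\mathcal{S}_W$: approximate $\phi'$ in $L^2$ by compactly supported smooth functions with the same integral.

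\begin{lemma}\label{lem:test}
Let $B_j(\alpha)$ be smooth periodic $2\times2$ matrices with $\av{B_j}=I$. For admissible $\phi$, there are $\bs{V}_n\in\VV_n$, linear in $\phi$, such that
\begin{equation}
Q(\bs{V}_n)^2\to\sum_j\int_0^1\av{|F_j'B_j\phi_j'|^2}\ud s,\quad\frac{N(\bs{V}_n)^2}{\tau^2}\to b(\phi),\quad\frac{P(\bs{V}_n)^2}{\tau^2}\to b_*(\phi).
\end{equation}
If $\phi(0)\in W_0$, we may take $\bs{V}_n\in\VV_n^0$.
\end{lemma}
\begin{proof}
Extend $\phi$ by zero to $s>1$, and let $\phi'$ be supported in $[\eta,1-\eta]$. Define $\bs{V}$ to be zero outside the discs $r<r_0$, and in the $j$th disc put
\[
\hat V=-(2\pi\tau)^{-1/2}\,r^{-2}B_j(\alpha)\phi_j'(t/\tau).
\]
This field is smooth and supported in $r_0n^{\eta-1}\le r\le r_0n^{-\eta}$. Direct integration gives
\[
\Phi_j(t)=(\tau/2\pi)^{1/2}\phi_j(t/\tau),\qquad S(\bs{V})=\OO(\sqrt\tau).
\]
The limit of $Q(\bs{V})^2$ follows from Eq.~\eqref{eq:Fhat}, and the other two limits follow from Lemma~\ref{lem:flux}. The derivatives of $\hat V$ of order $k$ are $\OO(r^{-2-k})$, so Eq.~\eqref{eq:trunc} applies, and we take $\bs{V}_n=\Pi_n\bs{V}$.

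If $\phi(0)\in W_0$, Eq.~\eqref{eq:pair} shows that the harmonic part of $\bs{V}$ is $\OO(n^{-\eta}\sqrt\tau)$. It may be discarded without changing the limits.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:star}.}
We treat both problems together. In the reduced problem, read $\VV_n^0$ for $\VV_n$. For a function $y(\alpha)\in\R^2$ with mean $\xi$, expanding the square gives
\begin{equation}\label{eq:harm}
\av{y\cdot G_jy}=\xi\cdot K_j\xi+\av{\big|F_j'(y-G_j^{-1}K_j\xi)\big|^2}\ge\xi\cdot K_j\xi.
\end{equation}

First, apply Lemma~\ref{lem:test} with $B_j=G_j^{-1}K_j$. This is the case of equality in Eq.~\eqref{eq:harm}, so $Q(\bs{V}_n)^2\to q(\phi)$. Given $\varepsilon\in(0,1)$, choose a $k$-dimensional space of admissible functions in $\mathcal{S}_W$ on which $q\le(\omega_k+\varepsilon)^2b$. The quadratic forms in Lemma~\ref{lem:test} converge uniformly on its unit sphere. In particular, $\phi\mapsto\bs{V}_n$ is injective on it for large $n$. The min--max principle gives $\limsup\tau\sigma_k\le\omega_k+\varepsilon$, and hence $\limsup\tau\sigma_k\le\omega_k$. In the same way, a single admissible $\phi$ gives $\liminf\Lambda_n/\tau\ge\sqrt{b_*(\phi)/q(\phi)}$, and density extends this to all nonzero $\phi\in\mathcal{S}_W$.

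For the opposite inequalities, choose $r_0$ so small that
\[
|\hat F(z)\xi|\ge(1-\varepsilon)r\,|F_j'(\alpha)\xi|\qquad\hbox{for }r\le r_0\hbox{ and all }\xi.
\]
Constants may now depend on $\varepsilon$. Let $\bs{V}\in\VV_n$, write $Q=Q(\bs{V})$, and put $\psi(s)=(2\pi/\tau)^{1/2}\Phi(\tau s)$ for $s\ge0$. Eq.~\eqref{eq:harm} with $y=r^2\hat V$ gives
\begin{equation}\label{eq:energy}
Q^2\ge(1-\varepsilon)^2\,2\pi\sum_j\int_0^\infty\Phi_j'\cdot K_j\Phi_j'\ud t\ge(1-\varepsilon)^2q(\psi|_{(0,1)}).
\end{equation}
Let $\xi$ be the component of $\psi(0)$ orthogonal to $W$. Lemma~\ref{lem:band} gives
\[
\abs{\xi}+\abs{\psi(1)}\le C\tau^{-1/2}Q,\qquad\int_1^\infty\abs{\psi}^2\ud s\le C\tau^{-2}Q^2.
\]
The function
\[
\phi(s)=\psi(s)-(1-s)\xi-s\psi(1),\qquad0\le s\le1,
\]
lies in $\mathcal{S}_W$, depends linearly on $\bs{V}$, and is within $C\tau^{-1/2}Q$ of $\psi$ in $H^1(0,1)$. Note also that $2\pi\int_0^\infty\abs{\Phi_j}^2\ud t=\tau^2\int_0^\infty\abs{\psi_j}^2\ud s$. Lemmas~\ref{lem:flux} and~\ref{lem:band} and Eq.~\eqref{eq:energy} therefore yield
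\begin{align}
N(\bs{V})/\tau&\le b(\phi)^{1/2}+C\tau^{-1/2}Q,\label{eq:up1}\\
P(\bs{V})/\tau&\le b_*(\phi)^{1/2}+C\tau^{-1/2}Q,\label{eq:up2}\\
q(\phi)^{1/2}&\le\big((1-\varepsilon)^{-1}+C\tau^{-1/2}\big)Q.\label{eq:up3}
\end{align}
Eqs.~\eqref{eq:up2} and~\eqref{eq:up3} give $\limsup\Lambda_n/\tau\le(1-\varepsilon)^{-1}\sup\sqrt{b_*/q}$.

Every $k$-dimensional subspace of $\VV_n$ contains a nonzero $\bs{V}$ whose $\phi$ is $b$-orthogonal to the first $k-1$ eigenfunctions of $q$. For this field, $b(\phi)\le q(\phi)/\omega_k^2$. Eqs.~\eqref{eq:up1} and~\eqref{eq:up3} and the min--max principle then give $\liminf\tau\sigma_k\ge(1-\varepsilon)\omega_k$. Letting $\varepsilon\to0$ completes the proof.\qed

\medskip
\noindent{\em Proof of Theorem~\ref{thm:main}.}
If there is no singular point, then $F$ and $F^{-1}$ are bounded. Since $\norm{\nabla f}\le\norm{\bs{V}}$, the sequence $\Lambda_n$ is bounded.

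If there are singular points and all are simple, apply Theorem~\ref{thm:star} with $W=E$. The scalar problems leading to Eq.~\eqref{eq:freq} give
\[
\sup\frac{b_*}{q}=\frac4{\pi^2}\max_ja_j\|K_j^{-1}\|_2,
\]
which is Eq.~\eqref{eq:main}.

It remains to show that $\Lambda_n/\tau\to\infty$ if some singular point $p$ is not simple. There are three cases. Put $\delta=n^{-1/2}$, and let $\Psi\in C_c^\infty(\C)$ be real with integral one.

\begin{enumerate}
\item \emph{$F(p)$ has rank one.} Choose an isothermal coordinate as above in which the kernel of $F(p)$ is the $x$-axis. Let $\Psi_\delta(z)=\delta\Psi(z/\delta)$, and let $f=\partial_x\Psi_\delta$ and $g=-\partial_y\Psi_\delta$, up to additive constants. For $\bs{V}=\nabla f+J\nabla g$,
\[
\hat V=\delta^{-1}(\Psi_{xx}+\Psi_{yy})(z/\delta)
\]
is real, bounded in $L^2$, and supported where $r=\OO(\delta)$. Hence $Q(\bs{V})=\OO(\delta)$. On the other hand,
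\[
P(\bs{V})\to\abs{F(p)\partial_y}\norm{\Psi_{xy}}_{L^2(\C)}>0,
\]
because $\Psi$ is nonzero and compactly supported. Eq.~\eqref{eq:trunc} applies with $\eta=\frac12$, so $\Lambda_n\ge c\sqrt n$ for large $n$.

\item \emph{$F(p)=0$ and $F_p'\not\equiv0$.} Then $a_p>0$, and $F_p'(e^{i\alpha_0})\xi=0$ for some $\alpha_0$ and some unit vector $\xi$. Let $\beta(\alpha)$ be smooth with mean one, supported in $\abs{\alpha-\alpha_0}<\varepsilon$, and such that $0\le\beta\le C/\varepsilon$. Then
\[
\av{\beta^2|F_p'\xi|^2}\le C\varepsilon^2\av{\beta^2}\le C\varepsilon.
\]
Apply Lemma~\ref{lem:test} to the set $\{p\}$, with $B=\beta I$ and $\phi=\phi_0\xi$ for a fixed nonzero $\phi_0\in C_c^\infty(0,1)$. It gives $\liminf\Lambda_n/\tau\ge c\,\varepsilon^{-1/2}$, with $c$ independent of $\varepsilon$. Let $\varepsilon\to0$.

\item \emph{$F(p)=0$ and $F_p'\equiv0$.} By the first case, we may assume that $F$ has rank one nowhere. Since $F\not\equiv0$, it is invertible on a closed disc $D$ not containing $p$. Let $\hat V=\delta^{-2}\Psi(z/\delta)$ near $p$, with $\bs{V}=0$ elsewhere. Since $\hat F=\OO(r^2)$, we have $Q(\bs{V})=\OO(\delta)$.

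Let $\Gamma$ be the Green's function of $-\Delta$. Then
\[
f(p')=\int_\Sigma\nabla_2\Gamma(p',\cdot)\cdot\bs{V}\ud A,
\]
where $\nabla_2$ acts on the second variable. On $D$, this converges in $C^1$ to the dipole potential $f_0=\partial_x\cdot\nabla_2\Gamma(\cdot,p)$, the derivative of $\Gamma$ in its second variable along the $x$-axis at $p$. The function $f_0$ is harmonic on the connected set $\Sigma\setminus\{p\}$ and unbounded near $p$, so it is not constant on $D$. Thus $P(\bs{V})\ge c$ for large $n$. Eq.~\eqref{eq:trunc} applies with $\eta=\frac12$, and again $\Lambda_n\ge c\sqrt n$.
\end{enumerate}

This proves Eq.~\eqref{eq:main}. The remaining assertions follow from the Poincar\'e--Hopf theorem, Eq.~\eqref{eq:geone}, and the examples in Section~\ref{sec:frames}.\qed

\section{Proofs of Corollary~\ref{cor:genus} and Theorem~\ref{thm:spheres}}

\noindent{\em Proof of Corollary~\ref{cor:genus}.}
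A torus has a frame without singular points, for which $\Lambda_n^0$ is bounded. Suppose then that $\gamma\ne1$. The field $\bs{X}_1$ vanishes exactly at the singular points, and simplicity makes these zeros nondegenerate. Each has index $\pm1$, so $\nu\ge\abs{2-2\gamma}$. Since $\dim W_0\ge2\nu-2\gamma$, we have $W_0\ne\{0\}$ unless $\gamma=2$. The space $W_0$ is invariant under $J$, because $\HH$ is.

Taking $y$ constant in Eq.~\eqref{eq:harm} shows that $K_j\le\av{G_j}$, so $\tr K_j\le2a_j$. Hence, for $\xi\in E$,
\[
\sum_j\big(\xi_j\cdot K_j\xi_j+J\xi_j\cdot K_jJ\xi_j\big)=\sum_j\tr K_j\abs{\xi_j}^2\le2\sum_ja_j\abs{\xi_j}^2.
\]
After replacing $\xi$ by $J\xi$ if necessary, we have $\sum_j\xi_j\cdot K_j\xi_j\le\sum_ja_j\abs{\xi_j}^2$. If $0\ne\xi\in W_0$, the function $\phi=\xi\cos(\pi s/2)$ in Eq.~\eqref{eq:star} shows that the limit is at least $2/\pi$. For any $\xi\ne0$, the function $\phi=\xi\sin(\pi s)$ shows that it is at least $1/\pi$.

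Conversely, take a frame with $\abs{2-2\gamma}$ singular points and every $G_j=I$. Then $b_*=b$ and $q(\phi)=\int_0^1\abs{\phi'}^2$. By Wirtinger's inequality, the limit is at most $2/\pi$, and it is at most $1/\pi$ if $W_0=\{0\}$.

For $\gamma=2$, we arrange the latter by choosing the two points. Choose $p_1$ where some harmonic field is nonzero. The harmonic fields vanishing at $p_1$ then form a two-dimensional space, spanned by some $\bs{U}$ and $J\bs{U}$. Choose $p_2$ where $\bs{U}\ne0$. Evaluation $\HH\to E$ is an injective map between four-dimensional spaces. It is therefore surjective, and $W_0=\{0\}$.\qed

\medskip
\noindent{\em Proof of Theorem~\ref{thm:spheres}.}
For $d=1$ and $d=3$, multiplication by the imaginary units of the complex numbers and of the quaternions gives orthonormal polynomial frames, and $C=1$.

For $d=4$, write a point as $(y,x_5)\in\mathbb{H}\times\R$ and a tangent vector as $\bs{V}=(v,v_5)$, so that ${\rm Re}(\bar yv)=-x_5v_5$. Put $F\bs{V}=({\rm Im}(\bar yv),v_5)$, the quaternionic analogue of Eq.~\eqref{eq:two}. Then
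\[
\abs{F\bs{V}}^2=\abs{y}^2\abs{v}^2-x_5^2v_5^2+v_5^2=\abs{y}^2\abs{\bs{V}}^2.
\]

For $d\ge5$, take the stereographic coordinate fields
\[
\bs{X}_i=(1-x_{d+1})\bs{e}_i+x_i(\bs{e}_{d+1}-\bs{x}),\qquad1\le i\le d.
\]
They satisfy $\bs{X}_i\cdot\bs{x}=0$ and $\bs{X}_i\cdot\bs{X}_k=(1-x_{d+1})^2\delta_{ik}$, so $\abs{F\bs{V}}=(1-x_{d+1})\abs{\bs{V}}$.

In the last two cases, $\abs{F\bs{V}}$ is comparable to $w^k\abs{\bs{V}}$, where $w$ is the distance to the poles or to the north pole. Here $k=1$ for $d=4$ and $k=2$ for $d\ge5$, so $k<d/2$. Stein's theorem~\cite{Stein} states that a singular integral operator that is bounded on $L^2(\R^d)$ and has kernel $\OO(\abs{x-x'}^{-d})$ is also bounded in the norm $\|\abs{x}^k\,\cdot\,\|$ for $\abs{k}<d/2$. The projection $\mathcal{P}=\nabla\Delta^{-1}{\rm div}$ is a classical pseudodifferential operator of order zero. In a chart, it is a matrix of such operators plus a bounded multiplier. Away from the diagonal its kernel is smooth, and this part is bounded in the weighted norm because $w^{-k}\in L^2$. A partition of unity gives $\|w^k\mathcal{P}\bs{V}\|\le C\|w^k\bs{V}\|$.\qed

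\begin{remark}
\begin{enumerate}
\item For the frame~\eqref{eq:two}, Eq.~\eqref{eq:freq} gives four singular values asymptotic to $\pi/(2\log n)$, then four asymptotic to $3\pi/(2\log n)$, and so on. In stereographic coordinates, $\Phi_j$ vanishes identically for spherical harmonics of order $\abs{m}\ne1$. By Lemmas~\ref{lem:flux} and~\ref{lem:band}, these singular values therefore belong to $\abs{m}=1$. This confirms the conjecture in~\cite{MS} to leading order. We make no claim about lower-order terms.
\item Some regularity of the frame is necessary in Theorem~\ref{thm:main}. The discontinuous orthonormal pair $(\bs{e_\theta},\bs{e_\varphi})$ has $\Lambda_n=1$, but it does not give smooth scalar fields. The theorem concerns least squares in two smooth components, and places no restriction on direct analysis with vector spherical harmonics.
\item The worst fields have complex potential close to $\phi(\log(1/r)/\log n)/z$ near a singular point. This is a simple pole whose residue is switched off slowly between the scales $1$ and $1/n$. Its spheroidal and toroidal parts nearly cancel, and the frame sees little of what remains.
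\end{enumerate}
\end{remark}

\end{document}
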